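# Limits of Locally Generated Noise for Pure Differentially Private Decentralized Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized private averaging, every site adds an independent share of noise, and correlated masks hide everything but the total. The CAPE protocol of Imtiaz et al. uses Gaussian shares, and its authors suggest a pure differentially private version based on the staircase mechanism. We study how close independent, identically distributed shares can come to the best additive noise for pooled data. For symmetric shares and Euclidean sensitivity we obtain two exact limits. First, when the dimension $D$ grows and $\epsilon/D\to\beta>0$, we find the optimal variance for every even number of honest sites and for infinitely divisible noise. It always exceeds the pooled variance. Second, when $D$ is fixed and $\epsilon\to\infty$, we find the optimal leading constant for infinitely divisible noise. For scalars it is $(6/\pi)^{1/3}\approx1.241$ times that of the staircase. Skewed noise does strictly better: its factor lies between $1.144$ and $1.237$. For records in $[0,1]^D$, with $D\to\infty$ and at least three honest sites, a constant-factor loss persists at every fixed $\epsilon$.

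## I. Introduction

Research groups that cannot exchange their records may still wish to publish a joint average or gradient. Differential privacy [1] requires noise in the result, and no single site can be trusted to draw it. A standard remedy is to let each site contribute an independent share of the noise [2].

Imtiaz et al. [3] use this idea for decentralized source separation of fMRI data. In their Correlation Assisted Private Estimation (CAPE) protocol, a site adds two terms to its message. The first cancels across sites, and the second is a small independent share. Since a sum of Gaussian shares is Gaussian, the aggregator sees the kind of noise that a curator holding the pooled data would add. The authors close by proposing an extension to $(\epsilon,0)$-differential privacy, possibly through the staircase mechanism, which is the optimal additive noise for a scalar [4].

We determine how far such an extension can go. The obstacle is that optimal noise for pure privacy has a flat top, while a sum of comparable independent shares has a peak. Privacy forces a fixed fraction of the peak density onto a whole neighborhood of the peak, and this costs variance.

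**Our Contribution.** Let $n$ be the number of honest sites among $S$. Shares are independent and identically distributed (i.i.d.) unless we say otherwise. For such shares, the losses below come on top of the usual factor $S/n$ for collusion.

- For Euclidean sensitivity, $D\to\infty$ and $\epsilon/D\to\beta>0$, we find the exact limiting variance of the best symmetric shares, for every even $n$ and for infinitely divisible noise (Theorem 1). Its ratio to the pooled variance exceeds one. As $\beta\to\infty$, the ratio tends to $(n/(n-1))^{n-1}$ and to $e$, respectively.
- For fixed $D$ and $\epsilon\to\infty$, we find the exact leading constant for symmetric infinitely divisible noise. We also construct skewed infinitely divisible noise that beats every symmetric one (Theorem 2).
- For scalars and $\epsilon\to\infty$, tolerating one colluder costs a factor of at least $(3/2)^{1/3}-o(1)$. This holds for any number of sites and arbitrary independent shares (Proposition 1).
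- For records in $[0,1]^D$, $D\to\infty$ and $\epsilon=o(D)$, the loss is asymptotically between $3n/(2n+2)$ and $3$ (Theorem 3).

We do not determine the exact constant for skewed shares, or the one in Theorem 3.

**Related Work.** Laplace noise can be split into differences of gamma variables [5], but it is far from optimal at large $\epsilon$. There the staircase of Geng and Viswanath has variance $(1+o(1))2^{-2/3}e^{-2\epsilon/3}$ [4]. Kulesza et al. extend the staircase to vectors [6].

Pagh and Stausholm gave infinitely divisible noise with exponentially small error [7]. The closest work is that of Harrison and Manurangsi [8], who reached variance $O(e^{-2\epsilon/3})$ for real scalars. Thus divisibility does not change the order of the error. Both constructions are symmetric. We show that divisibility does change the leading constant, and we attain the best constant for symmetric noise. We know of no earlier lower bound of this kind.

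Vithana et al. optimize correlated Gaussian noise under dropouts and collusion [9]. Pathegama et al. approach the pooled optimum under pure privacy with general correlated noise [10]. They note that their aggregate noise is not generally a sum of independent terms, and they leave its efficient secure generation open. Our bounds measure the cost of generating the aggregate noise as CAPE does.

Our transport inequalities are continuous versions of the packing argument of Hardt and Talwar [11]. Lemma 2(c) uses the identity behind the zero-bias transformation [12]. The skewed examples use the classical Dickman law [13] and the flat autoconvolution of $x^{-1/2}$, which is familiar from additive number theory [14].

## II. Data and Privacy Model

**Notation.** We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^D$ and $\omega_D$ for the volume of its unit ball, so that $\omega_D^{2/D}\sim2\pi e/D$. We put $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$ and $x_+=\max(x,0)$. A random vector $g$ is *symmetric* if $g$ and $-g$ have the same law. Euler's constant is $\gamma$.

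**The Protocol.** Site $s$ holds a bounded statistic $f_s\in\mathbb R^D$. The changes in $f_s$ that can result from replacing one record form a set $K$. For norm-clipped gradients, $K$ is the unit ball after scaling. For sums of records in $[0,1]^D$, it is the cube $[-1,1]^D$.

As in CAPE, the site sends $f_s+e_s+g_s$. The masks satisfy $\sum_se_s=0$, and the shares $g_s$ are i.i.d. and independent of the data. The aggregator obtains $\sum_sf_s+\sum_sg_s$, and utility is measured by the variance of this noise.

**Trust/Collusion Model.** All parties follow the protocol, but the aggregator may pool its view with $S-n$ sites. This coalition can compute the sum of $f_s+g_s$ over the $n$ honest sites. Hence, whatever the masks are, the sum of $n$ shares must provide privacy by itself.

This condition is also sufficient under ideal secure summation, in which uniform modular masks hide the individual messages [15]. We ignore finite precision. Our results do not cover protocols that sample the aggregate noise jointly by general secure computation.

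### A. Definitions

**Definition 1.** A noise vector $Z$ is *$\epsilon$-DP* if $\Pr[Z\in E]\le e^\epsilon\Pr[Z+u\in E]$ for every Borel set $E$ and every $u\in K$.

**Definition 2.** Let $V_n$ be the infimum of $\operatorname{Var}Z$ over $\epsilon$-DP vectors $Z$ that are sums of $n$ i.i.d. shares. Let $V_\infty$ be the infimum over infinitely divisible $\epsilon$-DP vectors, which can be split in this way for every $n$. Define $V_n^{\rm sym}$ and $V_\infty^{\rm sym}$ by requiring symmetric shares.

The pooled optimum is $V_1$, and the best variance at the aggregator is $(S/n)V_n$. We have $V_1\le V_n\le V_\infty$ and $V_n\le V_n^{\rm sym}\le V_\infty^{\rm sym}$. Expressions in $n$ are read as their limits when $n=\infty$.

Adding an arbitrarily small Gaussian to each share preserves privacy, symmetry and divisibility. In lower bounds we therefore assume that the shares are centered and that $Z$ has a continuous density $p$ which attains its maximum and satisfies

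$$p(z)\le e^\epsilon p(z')\qquad\text{whenever }z-z'\in K.\tag{1}$$

## III. Optimal Shares for High-Dimensional Gradients

In this section $K$ is the unit ball. Each share in Algorithm 1 has two parts. The first carries almost all the variance. The second has vanishing variance, but it limits how fast the density of the total can decay.

> **Algorithm 1: Share generation at site $s$**
>
> **Require:** radius $r$, number $n$ of honest sites, $\eta=D^{-1/2}$.
> 1. Draw $u_s$ uniformly from the unit ball. For the infinitely divisible version, draw $u_s\sim\mathcal N(0,I/D)$ instead.
> 2. Independently draw $\xi_s\sim\mathcal N(0,I)$ and a gamma variable $T_s$ of shape $1/n$ and scale $1$.
> 3. Return $g_s=\dfrac r{\sqrt n}\,u_s+\sqrt{\dfrac{\eta\,(1/n+T_s)}D}\;\xi_s$.

In the second version, the law of the sum of $n$ shares does not depend on $n$. We refer to this version as the case $n=\infty$.

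**Theorem 1 (Exact variance in high dimension).** *Fix $\beta>0$ and let $n$ be even or $\infty$. If $D\to\infty$ and $\epsilon/D\to\beta$, then*

$$V_1\to\frac1{(e^\beta-1)^2},\qquad V_n^{\rm sym}\to\Big(1-\frac1n\Big)^2\frac{w}{(1-w)^2},\tag{2}$$

*where $w\in(0,1)$ is the unique solution of*

$$\Big(\frac{n-w}{n-1}\Big)^{n+1}=e^{2\beta}w.\tag{3}$$

*For $n=\infty$, the left side of (3) is $e^{1-w}$. The second limit in (2) is strictly larger than the first, and Algorithm 1 approaches it.*

**Remark 1.** The lower bound does not assume that shares are rotation invariant. If they are required to be, the proof also gives (2) for odd $n\ge3$.

We need the following estimate. For $0\le t\le1$, define

$$\ell_n(t)=\frac{n-1}2\log\frac{n-t^2}{n-1},\qquad\ell_1(t)=0,\qquad\ell_\infty(t)=\frac{1-t^2}2.$$

**Lemma 1.** *For $2\le n<\infty$, let $W=n^{-1/2}\sum_{s=1}^nU_s$, where the $U_s$ are independent and uniform on the unit sphere. For $n=\infty$, let $W\sim\mathcal N(0,I/D)$. For fixed $t\in(0,1)$ and $\delta>0$,*

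$$\Pr\big[\,|\|W\|-t|<\delta\,\big]\ge\exp\big(D(\log t+\ell_n(t))-o(D)\big).$$

Appendix A contains the proof.

*Proof of Theorem 1.* Define

$$B_n(r)=\max_{0\le t\le1}\big[\log(t+1/r)+\ell_n(t)\big].$$

This function is continuous and decreases strictly from $\infty$ to $0$. We show that the limiting variance is $r^2$, where $B_n(r)=\beta$.

This implies the stated formulas. Indeed, $B_1(r)=\log(1+1/r)$. For $n\ge2$, the maximized function is strictly concave, and its maximizer $t\in(0,1)$ satisfies $r=(1-1/n)\,t/(1-t^2)$. Substituting $w=t^2$ gives (2) and (3). The value at $t=1$ is $B_1(r)$, so $B_n>B_1$, which gives the strict inequality.

*Step 1: a transport inequality.* The map $z\mapsto z+z/\|z\|$ is injective, moves every point by distance one, and has Jacobian $F(z)=(1+1/\|z\|)^{D-1}$. By (1) and a change of variables,

$$\mathbb EF(Z)\le e^\epsilon\int p\big(z+z/\|z\|\big)F(z)\,dz\le e^\epsilon.\tag{4}$$

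Suppose that $\operatorname{Var}Z\le r^2$ along a sequence of dimensions. We must show that $\beta\ge B_n(r)$. For $n=1$ this follows from Jensen's inequality, because $F$ is a convex decreasing function of $\|z\|^2$.

*Step 2: averaging over rotations.* Expand $F$ by the binomial theorem. Each power $\|z\|^{-k}$ is a nonnegative mixture of the functions $e^{-\lambda\|z\|^2}$, $\lambda\ge0$, and therefore so is $F$. Moreover,

$$\mathbb Ee^{-\lambda\|Z\|^2}=\mathbb E\varphi_Z(\xi),\qquad\xi\sim\mathcal N(0,2\lambda I),$$

where $\varphi_Z$ is the characteristic function of $Z$.

Let $n$ be even. Then $\varphi_Z=\varphi^n$, where $\varphi$ is real by symmetry. Let $\bar Z$ be the sum obtained by applying an independent uniform rotation to each share. This replaces $\varphi$ by its average over spheres. By convexity of $x^n$, it cannot increase $\mathbb E\varphi(\xi)^n$.

For $n=\infty$, the Lévy–Khintchine formula and $1-\cos x\le x^2/2$ give $\varphi_Z(\xi)\ge e^{-\xi^\top\Sigma\xi/2}$, where $\Sigma$ is the covariance of $Z$. By Jensen's inequality, the average of the right side over a sphere is at least $e^{-r^2\|\xi\|^2/(2D)}$. In this case take $\bar Z\sim\mathcal N(0,r^2I/D)$.

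In both cases (4) gives

$$\mathbb EF(\bar Z)\le e^\epsilon.\tag{5}$$

*Step 3: the lower bound.* Fix $t\in(0,1)$ and $\delta>0$, and first let $n$ be finite. By Markov's inequality, a share has norm at most $(1+\delta)r/\sqrt n$ with probability at least $1-(1+\delta)^{-2}$. Divide this range into intervals of length at most $\delta r/n$. One interval has probability at least $c>0$, where $c$ depends only on $n$ and $\delta$.

With probability at least $c^n$, all $n$ norms lie in that interval. The directions $U_s$ of the rotated shares are uniform and independent of the norms, and on this event

$$\|\bar Z\|\le(1+\delta)r\|W\|+\delta r.$$

For $n=\infty$ the same inequality holds with $\bar Z=rW$. Apply Lemma 1 in (5), let $D\to\infty$, and then let $\delta\to0$. We obtain

$$\beta\ge\log\Big(1+\frac1{rt}\Big)+\log t+\ell_n(t).$$

Maximizing over $t$ gives $\beta\ge B_n(r)$.

*Step 4: a bound on the slope.* We turn to Algorithm 1, with fixed $r$ and any $n\in\{1,2,\dots,\infty\}$. The honest shares add up in law to

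$$Z=Z_0+\sqrt{\eta(1+T)/D}\;\xi,$$

where $Z_0$ is the sum of their first parts, $T$ is a standard exponential variable, and $\xi\sim\mathcal N(0,I)$. Hence $\operatorname{Var}Z\le r^2+2\eta$.

The density $p$ of $Z$ is smooth and positive. It is radially nonincreasing, since convolution preserves this property. Write $p(\rho)$ for its value at radius $\rho$.

The vector $\sqrt{\eta T/D}\,\xi$ has characteristic function $\zeta\mapsto(1+\|\zeta\|^2/a^2)^{-1}$, where $a=\sqrt{2D/\eta}=o(D)$. So $p-a^{-2}\Delta p$ is the density of $Z_0+\sqrt{\eta/D}\,\xi$, and in particular $\Delta p\le a^2p$. For $y=-p'/p$, this reads

$$y'\ge y^2-\frac{D-1}\rho\,y-a^2.$$

Put $h=y-(D-1)/\rho-a$. Wherever $h>0$, we have $y\ge h+a$, and thus

$$h'\ge y'\ge y(h+a)-a^2\ge h^2.$$

If $h$ were ever positive, it would blow up at a finite radius. This is impossible because $p$ is smooth and positive. Therefore

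$$0\le-\frac{p'(\rho)}{p(\rho)}\le\frac{D-1}\rho+a\qquad(\rho>0).\tag{6}$$

*Step 5: the density inside radius $r$.* Let $L_D(\rho)=-D^{-1}\log(\omega_Dp(\rho))$, and define the continuous function

$$L(\rho)=\begin{cases}\log r-\ell_n(\rho/r),&\rho\le r,\\ \log\rho,&\rho\ge r.\end{cases}$$

Fix $\rho=tr$ with $0\le t<1$. We claim that $L_D(\rho)\to L(\rho)$.

First, the density $q$ of $Z_0$ satisfies $q(z)\le Ce^{-\lambda\|z\|^2}$ for some $C$ and $\lambda$ such that, for large $D$,

$$2\lambda\rho^2\le D-1,\qquad\omega_DCe^{-\lambda\rho^2}=e^{-DL(\rho)+o(D)}.\tag{7}$$

For $n=1$, take $\lambda=0$. For $n=\infty$, $q$ already has this form, with $\lambda=D/(2r^2)$. Otherwise, bound the indicator of the ball of radius $r/\sqrt n$ by $e^{\lambda(r^2-n\|z\|^2)}$ and convolve $n$ copies. This gives

$$C=\omega_D^{-n}\Big(\frac n{r^2}\Big)^{nD/2}e^{n\lambda r^2}\Big(\frac\pi{n\lambda}\Big)^{(n-1)D/2}n^{-D/2},$$

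and (7) holds with $\lambda=(n-1)D/\big(2r^2(n-t^2)\big)$.

Among balls of radius $\rho$, the centered one has the largest $q$-mass. Also, $x^{D-1}e^{-\lambda x^2}$ increases on $[0,\rho]$. Consequently,

$$\omega_D\rho^Dp(\rho)\le\Pr[\|Z\|\le\rho]\le\Pr[\|Z_0\|\le\rho]\le D\omega_D\rho^DCe^{-\lambda\rho^2}.$$

Together with $p(0)\le C$ for the case $\rho=0$, this proves $\liminf L_D(\rho)\ge L(\rho)$.

For the other direction, take $t'\in(t,1)$, or $t'=1$ if $n=1$. The norms $\|u_s\|$ tend to one, and $\|Z-Z_0\|$ tends to zero, in probability and independently of the directions of the $u_s$. By Lemma 1, or directly when $n=1$,

$$\omega_D\big((t'+\delta)r\big)^Dp(\rho)\ge\Pr[\rho\le\|Z\|\le(t'+\delta)r]\ge e^{D(\log t'+\ell_n(t'))-o(D)}.$$

For $n=\infty$, this uses $Z_0=rW$ and the independence of $Z-Z_0$ from $Z_0$. Let $\delta\to0$ and, if $n\ge2$, let $t'\downarrow t$. The claim follows.

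*Step 6: privacy.* The largest privacy loss is $D\sup_\rho[L_D(\rho+1)-L_D(\rho)]$. For $\rho\ge r$, (6) bounds the bracket by $\log(1+1/r)+o(1)\le B_n(r)+o(1)$.

Step 5 and (6) give $L_D\le L+o(1)$ on $[0,r+1]$ and $L_D\ge L-o(1)$ on $[0,r]$. Both estimates are uniform, because $L_D$ is monotone and $L$ is continuous. For $\rho=tr\le r$, it therefore suffices to bound $L(\rho+1)-L(\rho)$.

If $\rho+1\ge r$, this difference equals $\log(t+1/r)+\ell_n(t)\le B_n(r)$. If $\rho+1<r$, convexity of $L$ on $[0,r]$ bounds it by $L(r)-L(r-1)$, which is covered by the first case.

So $Z$ is $D(B_n(r)+o(1))$-DP. Every $r$ with $B_n(r)<\beta$ is admissible for large $D$, which completes the proof. ∎

### A. Utility Analysis

Table I evaluates (2).

**Table I.** Limit of $V_n^{\rm sym}/V_1$, rounded.

| | $\beta=0.5$ | $\beta=1$ | $\beta=2$ | $\beta\to\infty$ |
|---|---|---|---|---|
| $n=2$ | 1.14 | 1.29 | 1.61 | 2 |
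| $n=\infty$ | 1.27 | 1.58 | 2.14 | $e$ |

**Remark 2 (Small budgets).** There is no asymptotic loss for the ball when $D\to\infty$ and $\epsilon=o(D)$. The density proportional to $e^{-\epsilon\|z\|}$ [11] is that of a Gaussian whose variance is gamma distributed with shape $(D+1)/2$, so it is infinitely divisible. Its variance $D(D+1)/\epsilon^2$ matches the bound $V_1\ge(e^{\epsilon/(D-1)}-1)^{-2}$ from Step 1.

## IV. Limits on a Decentralized Staircase Mechanism

We keep $K$ equal to the unit ball, fix $D$, and let $\epsilon\to\infty$. This is the regime in which the staircase improves most on Laplace noise.

If $X$ has finite variance and a density with essential supremum $M$, define

$$\Lambda(X)=\frac{D+2}D\,(\omega_DM)^{2/D}\operatorname{Var}X.$$

This is the variance of $X$ divided by that of the uniform law on a ball with the same peak density. For $D=1$ it equals $12M^2\operatorname{Var}X$. For an isotropic Gaussian it equals

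$$\Lambda_G=\frac{D+2}{2\,\Gamma(1+D/2)^{2/D}},$$

which is $6/\pi$ for $D=1$ and tends to $e$ as $D\to\infty$.

**Theorem 2 (Fixed dimension).** *Fix $D$ and $n\in\{1,2,\dots,\infty\}$, and let $\epsilon\to\infty$. Then $V_1\sim\nu:=(De^{-\epsilon}/2)^{2/(D+2)}$. Put $R_n=(V_n/V_1)^{(D+2)/D}$, and define $R_n^{\rm sym}$ likewise.*

*(i) Symmetric shares satisfy*

$$\frac{n}{n+2+D/2}\,\Lambda_G-o(1)\le R_n^{\rm sym}\le\Lambda_G+o(1).$$

*In particular, $V_\infty^{\rm sym}/V_1\to\Lambda_G^{D/(D+2)}$.*

*(ii) Without symmetry, $R_\infty\le\pi e^{-2\gamma}\Lambda_G+o(1)$, where $\pi e^{-2\gamma}<0.991$.*

*(iii) For $D=1$,*

$$\frac{3n}{2(n+1)}-o(1)\le R_n\le\frac{12\,n^3\,\Gamma(1+1/n)^{2n}}{(n+1)^2(2n+1)}+o(1).$$

**Remark 3.** For scalars, the best symmetric infinitely divisible noise has asymptotically $(6/\pi)^{1/3}\approx1.2407$ times the variance of the staircase. Without symmetry, the factor lies between $(3/2)^{1/3}\approx1.1447$ and $(6e^{-2\gamma})^{1/3}\approx1.2367$. A curator can symmetrize noise at no cost by multiplying it by a random sign. Part (ii) shows that symmetry does have a cost for divisible noise.

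The proof uses three lemmas, which are proved in Appendices B–D. The first bounds $\Lambda$ for sums. The other two show that $\Lambda$ governs the optimal variance.

**Lemma 2.** *Let $X$ have finite variance and a bounded density.*

*(a) $\Lambda(X)\ge1$.*

*(b) If $X$ is a sum of $n$ i.i.d. symmetric vectors, then $\Lambda(X)\ge n\Lambda_G/(n+2+D/2)$.*

*(c) Let $D=1$. If $X$ is a sum of independent terms, and omitting any one term leaves a density bounded by $M$, then $12M^2\operatorname{Var}X\ge3/2$. Consequently, a sum of $n$ i.i.d. terms has $\Lambda\ge3n/(2n+2)$.*

**Lemma 3.** *Fix a finite $n$. Suppose that $\Lambda(X)\ge\Lambda_0$ for every sum $X$ of $n$ i.i.d. vectors that has finite variance and a bounded density. Then $V_n\ge(1-o(1))\Lambda_0^{D/(D+2)}\nu$. The same holds for symmetric vectors and $V_n^{\rm sym}$.*

**Lemma 4.** *Let $X$ have a density that is $O(e^{-\|x\|})$ uniformly on $\mathbb R^D$. For large $\epsilon$, there are a scale $\theta$ and an independent symmetric compound Poisson vector $P$ such that $\theta X+P$ is $\epsilon$-DP and has variance $(1+o(1))\Lambda(X)^{D/(D+2)}\nu$.*

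*Proof of Theorem 2.* Lemmas 2 and 3 give all the lower bounds for finite $n$, including $V_1\ge(1-o(1))\nu$. The bounds for $n=\infty$ follow because $V_\infty\ge V_n$ and $V_\infty^{\rm sym}\ge V_n^{\rm sym}$ for every $n$.

For the upper bounds we apply Lemma 4. Since $P$ is symmetric and infinitely divisible, $\theta X+P$ inherits the divisibility and symmetry of $X$. A uniform vector in the ball gives $V_1\le(1+o(1))\nu$, and a Gaussian vector gives (i).

For (ii), let $X$ have independent Dickman coordinates. The Dickman law is infinitely divisible with Lévy measure $dy/y$ on $(0,1]$, so its variance is $1/2$. Its density is supported on $[0,\infty)$, equals $e^{-\gamma}$ on $[0,1]$, and is at most $e^{-\gamma}/\Gamma(x+1)$ for $x\ge1$ [13]. Hence $M^{2/D}\operatorname{Var}X=De^{-2\gamma}/2$, whereas a Gaussian gives $D/(2\pi)$. This proves (ii), and also the upper bound in (iii) for $n=\infty$.

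For finite $n$ in (iii), take $X=\sum_{s=1}^nU_s^n$ with the $U_s$ independent and uniform on $[0,1]$. Each term has density $x^{1/n-1}/n$ on $(0,1]$. If this function is extended to $(0,\infty)$, its $n$-fold convolution is the constant $\Gamma(1+1/n)^n$. That constant therefore bounds the density of $X$. Finally, $\operatorname{Var}X=n^3/\big((n+1)^2(2n+1)\big)$. ∎

### A. Extension: Unequal Shares at Sites

Without collusion, one site could add the entire staircase noise. A single possible colluder already rules out matching its variance.

**Proposition 1.** *Let $D=1$ and $S\ge2$. Let $g_1,\dots,g_S$ be independent, with arbitrary laws. If every sum of $S-1$ of them is $\epsilon$-DP, then*

$$\operatorname{Var}\sum_sg_s\ge\big((3/2)^{1/3}-o(1)\big)V_1$$

*as $\epsilon\to\infty$, uniformly in $S$.*

The proof is at the end of Appendix C.

## V. Bounded Coordinates under Strict Privacy

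For the ball, divisibility is costly only when $\epsilon$ is at least comparable to $D$. For records in $[0,1]^D$, it is costly at small $\epsilon$ too.

**Theorem 3.** *Let $K=[-1,1]^D$, fix $n\in\{1,2,\dots,\infty\}$, and let $D\to\infty$ with $\epsilon=o(D)$. Then $V_1\sim D^3/(3\epsilon^2)$, and*

$$\frac{V_n}{V_1}\ge\frac{3n}{2(n+1)}-o(1),\qquad\frac6\pi\cdot\frac n{n+5/2}-o(1)\le\frac{V_n^{\rm sym}}{V_1}\le3+o(1).$$

*Proof.* It suffices to prove the lower bounds for finite $n$. Put $\tau=\sqrt{D/\epsilon}$. Add an independent $\mathcal N(0,\tau^2)$ variable to the coordinate $Z_i$. Let $M_i$ be the maximum of the resulting density, attained at $a_i$.

With $\Phi$ the standard normal distribution function, define $\psi_i(x)=2\Phi((x-a_i)/\tau)-1$. Then

$$|\psi_i|\le1,\qquad0\le\psi_i'\le1/\tau,\qquad\mathbb E\psi_i'(Z_i)=2M_i.$$

The map $z\mapsto(z_i+\psi_i(z_i))_i$ is injective, and its displacements lie in $K$. As in (4), we obtain $\mathbb E\prod_i(1+\psi_i'(Z_i))\le e^\epsilon$. Jensen's inequality and $\log(1+x)\ge x/(1+x)$ now give

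$$2\sum_iM_i\le\epsilon(1+1/\tau).$$

Each smoothed coordinate is again a sum of $n$ i.i.d. shares, which are symmetric if the original shares are. Thus $\operatorname{Var}Z_i+\tau^2\ge\Lambda_0/(12M_i^2)$, where $\Lambda_0$ is the relevant one-dimensional bound from Lemma 2. Summing and using convexity of $x^{-2}$,

$$\operatorname{Var}Z\ge\frac{\Lambda_0D^3}{3\epsilon^2(1+1/\tau)^2}-D\tau^2=(\Lambda_0-o(1))\frac{D^3}{3\epsilon^2}.$$

The upper bounds use known mechanisms [11]. The density proportional to $e^{-\epsilon\|z\|_\infty}$ is $\epsilon$-DP and has variance $D(D+1)(D+2)/(3\epsilon^2)$. The density proportional to $e^{-\epsilon\|z\|/\sqrt D}$ is also $\epsilon$-DP. By Remark 2, it is symmetric and infinitely divisible, with variance $D^2(D+1)/\epsilon^2$. ∎

## VI. Conclusion

A pure differentially private version of CAPE with i.i.d. shares cannot in general reach the pooled noise variance, even after the factor for collusion is removed. For symmetric shares and Euclidean sensitivity, we found the exact loss in two limits and gave mechanisms that approach it.

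The main remaining question concerns skewed shares. We conjecture that the Dickman law minimizes $\Lambda$ among infinitely divisible laws on the line, and that the scalar factor is $(6e^{-2\gamma})^{1/3}$. The exact constant for the cube is also open.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[2] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," *EUROCRYPT*, 2006.

[3] H. Imtiaz, J. Mohammadi, R. Silva, B. Baker, S. M. Plis, A. D. Sarwate, and V. Calhoun, "Improved differentially private decentralized source separation for fMRI data," arXiv:1910.12913.

[4] Q. Geng and P. Viswanath, "The optimal mechanism in differential privacy," arXiv:1212.1186.

[5] G. Ács and C. Castelluccia, "I have a DREAM! (DiffeRentially privatE smArt Metering)," *Information Hiding*, 2011.

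[6] A. Kulesza, A. T. Suresh, and Y. Wang, "General staircase mechanisms for optimal differential privacy," *AISTATS*, 2025.

[7] R. Pagh and N. M. Stausholm, "Infinitely divisible noise in the low privacy regime," arXiv:2110.06559.

[8] C. Harrison and P. Manurangsi, "Infinitely divisible noise for differential privacy: Nearly optimal error in the high ε regime," arXiv:2504.05202.

[9] S. Vithana, V. R. Cadambe, F. P. Calmon, and H. Jeong, "Correlated privacy mechanisms for differentially private distributed mean estimation," arXiv:2407.03289.

[10] M. Pathegama, S. Avasarala, V. R. Cadambe, and J. Ziani, "Local differential privacy with correlated noise achieves central-DP optimal cost," arXiv:2605.30476.

[11] M. Hardt and K. Talwar, "On the geometry of differential privacy," *STOC*, 2010.

[12] L. Goldstein and G. Reinert, "Stein's method and the zero bias transformation with application to simple random sampling," *Ann. Appl. Probab.*, 1997.

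[13] R. Arratia, A. D. Barbour, and S. Tavaré, *Logarithmic Combinatorial Structures: A Probabilistic Approach*. EMS, 2003.

[14] A. Schinzel and W. M. Schmidt, "Comparison of $L^1$- and $L^\infty$-norms of squares of polynomials," *Acta Arith.*, 2002.

[15] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *CCS*, 2017.

[16] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

## Appendix A: Proof of Lemma 1

For $n=\infty$, the density of $\|W\|$ is proportional to $t^{D-1}e^{-Dt^2/2}$, and Stirling's formula gives the claim.

Let $n$ be finite and $D\ge n+1$. The Gram matrix $Q=(\langle U_s,U_{s'}\rangle)$ has density $c_D(\det Q)^{(D-n-1)/2}$ on the set of correlation matrices [16, Sec. 5.1]. That set has volume at most $2^{n^2}$, and $\det Q\le1$ on it, so $c_D\ge2^{-n^2}$.

Let $Q_t$ have all off-diagonal entries equal to $(t^2-1)/(n-1)$. Its eigenvalues are $t^2$, on the vector $\mathbf 1$, and $(n-t^2)/(n-1)$, with multiplicity $n-1$. Hence $\frac12\log\det Q_t=\log t+\ell_n(t)$. Since $\|W\|^2=\mathbf 1^\top Q\mathbf 1/n$, integrating over arbitrarily small fixed neighborhoods of $Q_t$ proves the lemma. ∎

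## Appendix B: Proof of Lemma 2

(a) Among densities bounded by $M$, the uniform density of height $M$ on a ball has the least second moment about its center.

(b) Let $\varphi$ and $\Sigma$ be the characteristic function and covariance of one term. The matrix $\Sigma$ is nonsingular because $X$ has a density. Choose the even number $m\in\{n,n+1\}$.

The sum of $m$ terms has a density bounded by $M$, the peak density of $X$, and has characteristic function $\varphi^m\ge0$. Fourier inversion after Gaussian smoothing, followed by monotone convergence, gives $M\ge(2\pi)^{-D}\int\varphi^m$. Since $\varphi(\xi)\ge1-\xi^\top\Sigma\xi/2$,

$$M\ge\frac1{(2\pi)^D}\int\Big(1-\frac{\xi^\top\Sigma\xi}2\Big)_+^md\xi=\frac{\Gamma(m+1)}{(2\pi)^{D/2}\sqrt{\det\Sigma}\;\Gamma(m+1+D/2)}.$$

Use $(\det\Sigma)^{1/D}\le\operatorname{Var}X/(nD)$ and $\Gamma(x+h)/\Gamma(x)\le(x+h)^h$. This yields

$$M^{2/D}\operatorname{Var}X\ge\frac D{2\pi}\cdot\frac n{n+2+D/2},$$

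as required.

(c) Center the terms $Y_s$, and let $H_s$ be the distribution function of $X-Y_s$. It is $M$-Lipschitz. By independence and $\mathbb EY_s=0$, for every $a$,

$$\mathbb E[X1_{X>a}]=\sum_s\mathbb E\big[Y_s\big(H_s(a)-H_s(a-Y_s)\big)\big]\le M\operatorname{Var}X.$$

Take $a$ to be a median of $X$. The left side is then $\frac12\mathbb E|X-a|$. This is at least $1/(8M)$, because the density of $X$ is also bounded by $M$. Hence $M^2\operatorname{Var}X\ge1/8$.

For a sum of $n$ i.i.d. terms, apply this inequality to $n+1$ such terms. ∎

## Appendix C: Proofs of Lemma 3 and Proposition 1

We use the identity

$$\min_{b>0}\frac D{D+2}\big(\Lambda b^2+e^{-\epsilon}b^{-D}\big)=\Lambda^{D/(D+2)}\nu,\tag{8}$$

whose minimizer satisfies $b^{D+2}=De^{-\epsilon}/(2\Lambda)$.

*Proof of Lemma 3.* Let $Z=\sum_sg_s$ be $\epsilon$-DP, with variance $v$. We may assume that $v=O(\nu)$, so $v\to0$. Write its peak density as $M=1/(\omega_Db^D)$. Put $h=v^{1/4}$ and $\delta=\sqrt h$, and split the variance as

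$$v'=\sum_s\mathbb E\big[\|g_s\|^21_{\|g_s\|\le h}\big],\qquad v''=v-v'.$$

We bound the two parts separately.

*Small shares.* The event that all shares have norm at most $h$ has probability at least $1-v/h^2=1-o(1)$. Conditioned on it, the shares remain i.i.d., and remain symmetric if they were. Their sum has density at most $(1+o(1))M$ and variance at most $(1+o(1))v'$. The hypothesis gives

$$v'\ge(1-o(1))\frac D{D+2}\Lambda_0b^2.\tag{9}$$

*Large shares.* Let $Z'$ be the sum of the centered vectors $g_s1_{\|g_s\|\le h}-\mathbb E[g_s1_{\|g_s\|\le h}]$, and let $Z''=Z-Z'$. Then $\mathbb E\|Z''\|^2\le v''$. The summands of $Z'$ are independent and have norm at most $2h$, so

$$\mathbb E\|Z'\|^4\le3v^2+4h^2v\le7h^2v.$$

Since $(x-\delta)_+\le x^2/\delta$, we get $\mathbb E(\|Z'\|-\delta)_+^2\le7hv$. Minkowski's inequality then gives

$$\mathbb E(\|Z\|-\delta)_+^2\le\big(\sqrt{v''}+\sqrt{7hv}\big)^2=v''+o(v).$$

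On the other hand, (1) gives $p\ge e^{-\epsilon}M$ on the unit ball around a mode. Among unit balls, the centered one minimizes the integral of $(\|z\|-\delta)_+^2$. Therefore

$$v''+o(v)\ge e^{-\epsilon}M\int_{\|z\|\le1}(\|z\|-\delta)_+^2\,dz=(1-o(1))\frac D{D+2}e^{-\epsilon}b^{-D}.\tag{10}$$

Add (9) and (10), and apply (8). ∎

*Proof of Proposition 1.* Let $v$ be the total variance of all $S$ shares, and define $h$, $v'$ and $v''$ as above. Let $M$ be the largest peak density among the sums that omit one share.

After conditioning on all shares being small, each of those sums has density at most $(1+o(1))M$. The first statement of Lemma 2(c) gives (9) with $\Lambda_0=3/2$.

The proof of (10) does not use identical distributions. Apply it to the sum of $S-1$ shares that attains $M$, whose large shares contribute at most $v''$. No error term depends on $S$, so (8) finishes the proof. ∎

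## Appendix D: Proof of Lemma 4

Take the minimizer $b$ of (8) for $\Lambda=\Lambda(X)$. Choose $\theta$ so that the density $q$ of $\theta X$ has peak $M=1/(\omega_Db^D)$. Then $\theta=\Theta(e^{-\epsilon/(D+2)})$. Put $\delta=1/\epsilon$, and let $P$ be compound Poisson with jump intensity

$$J(y)=(1+\delta)e^{-\epsilon}M\exp\Big(-\frac\epsilon2\big(\|y\|-1-2\delta\big)_+\Big).$$

Its variance is $\int\|y\|^2J(y)\,dy=(1+o(1))\frac D{D+2}e^{-\epsilon}b^{-D}$. Also, $\operatorname{Var}(\theta X)=\frac D{D+2}\Lambda b^2$. By (8), the total variance is as claimed.

The density of $\theta X+P$ is proportional to $q+k$, where

$$k=\sum_{j\ge1}\frac{q*J^{*j}}{j!}.$$

Let $\|z-z'\|\le1$. Because $\log J$ is $(\epsilon/2)$-Lipschitz, we have $k(z)\le e^{\epsilon/2}k(z')$. It remains to show that

$$q(z)\le(e^\epsilon-e^{\epsilon/2})\,k(z').\tag{11}$$

For some constant $C$, we have $q(z)\le M\min(1,Ce^{-\|z\|/\theta})$. For large $\epsilon$, both $Ce^{-\delta/\theta}\le1$ and $1/\theta\ge\epsilon/2$ hold, so

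$$q(z)\le Me^{-\frac\epsilon2(\|z\|-\delta)_+}.$$

Restricting the convolution $q*J$ to the event $\|\theta X\|\le\delta$ gives

$$k(z')\ge\Pr[\|\theta X\|\le\delta]\,(1+\delta)e^{-\epsilon}Me^{-\frac\epsilon2(\|z\|-\delta)_+}.$$

This probability is $1-O(\epsilon^2\theta^2)$. For large $\epsilon$,

$$(1-e^{-\epsilon/2})\big(1-O(\epsilon^2\theta^2)\big)(1+1/\epsilon)\ge1,$$

which proves (11). Hence $q(z)+k(z)\le e^\epsilon k(z')$, and $\theta X+P$ is $\epsilon$-DP. ∎
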